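# How Many Moments Determine a Smooth Density? Sharp Orders for Moment-Based Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning bounds for moment-based domain adaptation assume that each density has nearly maximal entropy among all densities with the same moments up to order $m$. We determine, up to absolute constants and in every dimension, the order at which smoothness implies this assumption. For densities on $[0,1]^d$ that are bounded by $e^H$ and have Fisher information at most $J$, an entropy gap $\epsilon$ requires, in the worst case,

$$m\asymp\min\{\kappa,\sqrt{d\kappa}\},\qquad \kappa=\min\{d,\ H+\log(1/\epsilon)\}\cdot J/\epsilon .$$

In particular, an order independent of $d$ suffices. At constant accuracy, no other use of the moments improves on this order by more than a factor $\min\{d,H\}^{o(1)}$.

Without a bound on the density, no finite amount of Sobolev smoothness gives a dimension-free order. Two densities whose log-derivatives up to any fixed order are bounded in mean square can share all moments up to order $d^{1-\delta}$ and have total variation distance above $0.9$.

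## 1 Motivation and General Idea

Moment-based domain adaptation aligns finitely many moments of a source density $p$ and a target density $q$. Zellinger [17] bounds the resulting target risk under the assumption that both densities are $\epsilon$-close to maximum entropy. In that bound $\epsilon$ is a hypothesis, and it contributes the term $\sqrt{8\epsilon}$. The conclusion of [17] proposes to control this term by the smoothness of the log-density. It lists as open the number of moments needed to define a smooth distribution up to a given accuracy.

The dimension is the main obstacle. To avoid exponentially many moments, the main bound of [17] uses marginal moments only. These cannot detect dependence, so its error term does not vanish as the order grows. This leads to our question: *which order of mixed moments determines a smooth density in $d$ dimensions?*

We solve this problem for smoothness measured by Fisher information. In high dimension the answer is a product of two quantities, the Fisher information and the logarithm of the largest value of the density. The proofs rest on three ideas.

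- We approximate the *square root* of a shifted log-density by a polynomial. Squaring back gives a polynomial that is bounded from above, so its exponential is controlled in every dimension.
- A vertex of a suitable polytope gives a smooth density of low entropy with the moments of a density of high entropy.
- A recursive construction hides a polynomial of constant degree from all moments up to nearly linear order.

This work is structured as follows: Section 2 reviews earlier results and Section 3 states the problem. Section 4 gives the main theorems, and Section 5 a learning bound. Section 6 contains all proofs and Section 7 discusses what remains open.

## 2 Related Work

Borwein and Lewis [5] study the convergence of maximum entropy densities. For $d=1$ and $\log p\in W_2^r$, Barron and Sheu [3] obtain an entropy gap $O(m^{-2r})$, with constants exponential in $\|\log p\|_\infty$. Butucea et al. [8] treat multivariate densities with additive logarithm. The bounds of [17, 18] build on [3]. We allow arbitrary dependence and densities with zeros.

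The closest high-dimensional result is due to Baliga [2]. It considers laws on $\mathbb R^d$ with bounded Hessian of the log-density and bounded posterior covariances under Gaussian noise. For two such laws, equal moments up to order $m$ imply a KL-divergence $O(d/m^2)$. That proof, like ours, uses a heat flow. It needs both laws to be in the class, whereas the entropy gap compares $p$ with every density that has its moments.

Our lower bounds concern distances from tail spaces on $\{-1,1\}^n$. Oleszkiewicz [14] determines this distance for linear forms, where the threshold order of the normalized sum is $\sqrt n$. Eskenazis and Zhang [10] give extensions to higher degree, in particular for symmetric polynomials. Heilman and Ivanisvili [11] disprove the heat smoothing conjecture by an iteration that also uses elementary symmetric polynomials. Their examples lie in the $m$-th tail space and behave as if they had degree $o(m)$, with no control of the number of variables. We need constant degree and nearly linear order.

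Several devices are borrowed. Composing dual witnesses, then truncating and correcting them, comes from the theory of approximate degree [7, 15]. Generating bounded independence by a sparse random linear map goes back to Siegel [16]. Positive polynomial kernels on the sphere are classical [12], and our vertex argument is of Carathéodory type.

## 3 Problem Formulation

All densities are on $[0,1]^d$. We write $p\sim_m q$ if $p$ and $q$ have the same moments of total degree at most $m$. There are $\psi(m,d)=\binom{d+m}{m}-1$ such moments. Let

$$h(p)=-\int p\log p,\qquad h_m(p)=\sup\{h(q)\mid q\sim_m p\}.$$

The supremum is attained by the maximum entropy density $p^*$, and the *entropy gap* satisfies $h_m(p)-h(p)=d_{\mathrm{KL}}(p,p^*)$, see [9] and [17, Section 2.4].

The Fisher information is $I(p)=4\int\|\nabla\sqrt p\|^2$ if $\sqrt p\in W_2^1((0,1)^d)$, and $\infty$ otherwise. For positive smooth $p$ it equals $\int\|\nabla\log p\|^2p$.

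**Definition (Smooth Bounded Densities).** For $H\in[0,\infty]$ and $J>0$, let $\mathcal S=\mathcal S(d,H,J)$ be the set of densities with $p\le e^H$ and $I(p)\le J$.

**Problem (Moment Order).** Determine the following two numbers.

- $m_{\mathrm{ent}}(\epsilon)$, the least $m$ such that $h_m(p)-h(p)\le\epsilon$ for all $p\in\mathcal S$.
- $m_{\mathrm{TV}}(\tau)$, the least $m$ such that $d_{\mathrm{TV}}(p,q)\le\tau$ for all $p,q\in\mathcal S$ with $p\sim_m q$.

The first is the order at which the entropy assumption of [17] holds automatically. The second limits every method based on these moments, because $d_{\mathrm{TV}}(p,q)$ is the largest difference between source and target risk over all labeling functions [17, Section 3.4]. If $p\sim_m q$ then $p^*=q^*$, so Pinsker's inequality gives

$$m_{\mathrm{TV}}(\tau)\le m_{\mathrm{ent}}(\tau^2/2).\tag{1}$$

We put $\Phi(d,\kappa)=\min\{\kappa,\sqrt{d\kappa}\}$. Unless stated otherwise, $c,C>0$ are absolute constants that may change from line to line.

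## 4 Approach by Convergence Rate Analysis

### 4.1 From Smoothness to High Entropy

**Theorem 1.** *(a) Let $H<\infty$, $0<\epsilon\le1$ and $p\in\mathcal S(d,H,J)$. Then $h_m(p)-h(p)\le\epsilon$ whenever*

$$m+\frac{m^2}{d}\ \ge\ \frac{4J}{\epsilon}\Big(H+3+\log\frac1\epsilon\Big).\tag{2}$$

*(b) For every density $p$ and every $m\ge1$, we have $h_m(p)-h(p)\le C\,d^2I(p)/m^2$.*

Part (a) is linear in $H$ and needs no lower bound on $p$. For fixed $H,J,\epsilon$, polynomially many moments in $d$ suffice. The next theorem shows that the two parts together are optimal in all four parameters.

**Theorem 2 (Order of the Maximum Entropy Method).** *There are absolute constants $c,C>0$ such that the following holds for all $d\ge1$, $H\in[C,\infty]$, $J\ge C$ and $0<\epsilon\le1/2$. With $n=\min\{d,H+\log(1/\epsilon)\}$,*

$$c\,\Phi(d,nJ/\epsilon)\ \le\ m_{\mathrm{ent}}(\epsilon)\ \le\ C\,\Phi(d,nJ/\epsilon).$$

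With $\Lambda=H+\log(1/\epsilon)$ there are three regimes.

| Dimension | Order $m_{\mathrm{ent}}(\epsilon)$ |
|---|---|
| $d\le\Lambda$ | $d\sqrt{J/\epsilon}$ |
| $\Lambda\le d\le\Lambda J/\epsilon$ | $\sqrt{d\Lambda J/\epsilon}$ |
| $d\ge\Lambda J/\epsilon$ | $\Lambda J/\epsilon$ |

### 4.2 Limits of Every Moment-Based Method

The factor $n$ could be an artifact of maximum entropy, since $p^*$ need not be smooth. It is not.

**Theorem 3 (Order of Identification).** *For every $\delta\in(0,1)$ there is $C_\delta$ such that the following holds. If $n=\min\{d,\lfloor H\rfloor\}\ge C_\delta$, $J\ge C_\delta$ and $1/n\le\tau\le9/10$, then*

$$C_\delta^{-1}\,n^{-\delta}\,\Phi(d,nJ/\tau^2)\ \le\ m_{\mathrm{TV}}(\tau)\ \le\ C\,\Phi(d,nJ/\tau^2).$$

For $H=\infty$ and fixed $J\ge C_\delta$ and $\tau$, the necessary order lies between $d^{1-\delta}$ and $d$, up to constants. Higher derivatives do not change this. Below, $\|\nabla^jF\|$ is the Euclidean norm of the array of partial derivatives of order $j$.

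**Theorem 4 (Smoothness Alone Does Not Suffice).** *For every $\delta\in(0,1)$ and $r\ge1$ there is $C=C(\delta,r)$ such that, for all $d\ge C$, there are positive smooth densities $p,q$ with the following properties.*

1. *$\int\|\nabla^j\log p\|^2p\le C$ and $\int\|\nabla^j\log q\|^2q\le C$ for $1\le j\le r$.*
2. *$p$ and $q$ share all moments of order at most $d^{1-\delta}$.*
3. *$\int_{\{S>0\}}(q-p)>9/10$ for a polynomial $S$ of degree at most $C$.*

Take the labeling function $\mathbf 1_{\{S>0\}}$ in both domains. The constant classifier $0$ then has source risk below $0.1$ and target risk above $0.9$. Yet the central moment discrepancy [17] of every order up to $d^{1-\delta}$ is zero, even with all mixed moments included.

Both theorems follow from a statement on the discrete cube. There, norms refer to the uniform measure, and $\hat F(T)$ is the coefficient of the monomial $\prod_{i\in T}y_i$.

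**Proposition 5.** *For every $\delta\in(0,1)$ and integer $A\ge1$ there is $\nu$ such that, for all large $n$, there are $s,v:\{-1,1\}^n\to\mathbb R$ with*

$$\deg s\le\nu,\quad \mathrm E s=0,\quad \|s\|_2=1,\quad \|v\|_1\le n^{-A},\quad \widehat{s+v}(T)=0\ \text{ for }|T|\le n^{1-\delta}.$$

Thus $s$ has constant degree, but its correlation with any $[-1,1]$-valued polynomial of degree at most $n^{1-\delta}$ is at most $n^{-A}$.

## 5 A Learning Bound Without Entropy Assumption

Let $\widehat{\boldsymbol\mu}_p,\widehat{\boldsymbol\mu}_q$ be the sample means of the orthonormal Legendre polynomials of total degree $1,\dots,m$, computed from independent $k$-sized samples of $p$ and $q$.

**Corollary 6.** *Let $p,q\in\mathcal S(d,H,J)$, let $0<\epsilon\le1$ and let $m$ satisfy (2). With probability at least $1-\zeta$, all measurable classifiers $f$ and labeling functions $l$ with values in $[0,1]$ satisfy*

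$$\int|f-l|\,q\ \le\ \int|f-l|\,p+\frac12\|\widehat{\boldsymbol\mu}_p-\widehat{\boldsymbol\mu}_q\|_2+\sqrt{\frac{e^H\psi(m,d)}{2k\zeta}}+2\sqrt\epsilon .$$

For fixed $H,J,\epsilon,\zeta$, the required sample size is polynomial in $d$. Different labeling functions and the empirical source risk can be handled as in [4, 17].

## 6 Proofs

### 6.1 Dimension-Free Bound on the Entropy Gap

Let $L_\alpha$ be the orthonormal product Legendre polynomials on $[0,1]^d$. Define

$$T_tL_\alpha=e^{-t\lambda_\alpha}L_\alpha,\qquad\lambda_\alpha=\sum_i\alpha_i(\alpha_i+1).$$

Identify $x_i$ with the rescaled height of a point on the unit sphere $S^2$. Then $T_t$ is the heat semigroup of $(S^2)^d$, acting on functions of the heights. It is a symmetric Markov semigroup with

$$\Gamma(f)=\sum_ix_i(1-x_i)(\partial_if)^2\le\tfrac14\|\nabla f\|^2 .$$

The curvature is nonnegative, so the local logarithmic Sobolev inequality [1, Theorem 5.5.2] holds:
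$$T_t(f\log f)-T_tf\log T_tf\le t\,T_t(\Gamma(f)/f).$$
Integrating it, and approximating $\sqrt p$ by smooth functions, gives

$$h(T_tp)-h(p)\le tI(p)/4.\tag{3}$$

**Proof of Theorem 1(a).** Put $\Lambda=H+\log(1/\epsilon)$, $t=2\epsilon/J$ and $\lambda=(m+m^2/d)/4$. Since $\lambda_\alpha\ge|\alpha|+|\alpha|^2/d$, condition (2) yields

$$\lambda_\alpha\ge\lambda\ \text{ for }|\alpha|>m/2,\qquad t\lambda\ge2\Lambda+6.\tag{4}$$

Define

$$\rho=T_tp+\epsilon/4,\qquad g=\sqrt{H+2-\log\rho},\qquad u=T_tg .$$

Then $1\le g\le\sqrt B$ with $B=\Lambda+4$, and the same bounds hold for $u$. Let $G$ be the orthogonal projection of $u$ onto the polynomials of degree at most $m/2$. By (4),
$$\Delta:=\|u-G\|_2\le\sqrt B\,e^{-t\lambda}.$$

The polynomial $P=H+2-G^2$ has degree at most $m$. If $q\sim_mp$, the pointwise inequality $q\log q\ge qP+q-e^P$ gives

$$h(q)\le\int e^P-1-\int pP.\tag{5}$$

The function $\varphi(y)=e^{H+2-y^2}$ is $e^{H+2}$-Lipschitz on $\mathbb R$ and convex on $[1,\infty)$. By Jensen's inequality, $\varphi(u)\le T_t\varphi(g)=T_t\rho$. Hence

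$$\int e^P=\int\varphi(G)\le1+\epsilon/4+e^{H+2}\Delta .$$

Jensen's inequality also gives $u^2\le T_t(g^2)=H+2-T_t\log\rho$. Using $\|p\|_2\le e^{H/2}$, the symmetry of $T_t$ and $\rho\ge T_tp$, we obtain

$$-\int pP\le\int p\,(u^2-H-2)+2\sqrt B\,e^{H/2}\Delta+e^H\Delta^2\le h(T_tp)+2\sqrt B\,e^{H/2}\Delta+e^H\Delta^2.$$

Insert both estimates into (5) and apply (3) and (4):

$$h(q)-h(p)\le\frac\epsilon2+\frac\epsilon4+11Be^{H-t\lambda}\le\frac{3\epsilon}4+11(\Lambda+4)e^{-\Lambda-6}\epsilon\le\epsilon.\qquad\square$$

**Proof of Corollary 6.** Keep $t$ and $\lambda$, and let $\boldsymbol\mu_p,\boldsymbol\mu_q$ be the true moment vectors. Jensen's inequality gives $\log T_{2t}p\ge T_t\log T_tp$. Therefore
$$d_{\mathrm{KL}}(p,T_{2t}p)\le h(T_tp)-h(p)\le\epsilon/2.$$
By Pinsker's inequality $\|p-T_{2t}p\|_1\le\sqrt\epsilon$, and likewise for $q$. By (4),

$$\|T_{2t}(p-q)\|_2\le\|\boldsymbol\mu_p-\boldsymbol\mu_q\|_2+2e^{H/2-2t\lambda}\le\|\boldsymbol\mu_p-\boldsymbol\mu_q\|_2+\epsilon .$$

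Thus $d_{\mathrm{TV}}(p,q)\le\frac12\|\boldsymbol\mu_p-\boldsymbol\mu_q\|_2+2\sqrt\epsilon$. Since $\int L_\alpha^2p$ and $\int L_\alpha^2q$ are at most $e^H$, the estimate $\widehat{\boldsymbol\mu}_p-\widehat{\boldsymbol\mu}_q$ has mean squared error at most $2e^H\psi(m,d)/k$. Markov's inequality completes the proof. $\square$

### 6.2 Entropy Gap of Unbounded Densities

**Proof of Theorem 1(b).** Let $a=\lfloor m/(5d)\rfloor+1$. On $S^2$, take the Markov kernel with density proportional to $(\sin(a\vartheta/2)/\sin(\vartheta/2))^{10}$, where $\vartheta$ is the geodesic distance. This density is a polynomial of degree $5(a-1)$ in $\cos\vartheta$. Averaging over longitudes gives a symmetric Markov kernel $K(x,y)$ on $[0,1]$ that is a polynomial of degree at most $m/d$ in each variable.

The quotient of sines is at most $\min\{a,\pi/\vartheta\}$ in absolute value, and at least $2a/\pi$ for $\vartheta\le\pi/a$. So the normalizing integral is at least $ca^8$, and

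$$\int|x-y|^6K(x,y)\,dx\le Ca^{-8}\int_0^\pi\vartheta^7\min\{a,\pi/\vartheta\}^{10}d\vartheta\le Ca^{-6}.\tag{6}$$

Write $K_y=K(\cdot,y)$ and $\mathrm{Ent}_\mu(F)=\mathrm E_\mu[F\log F]-\mathrm E_\mu F\log\mathrm E_\mu F$. Let $f\in W_2^1(0,1)$ and $\bar f=f-\mathrm E_{K_y}f$. With norms taken under $K_y$, Rothaus' lemma [1, Lemma 5.1.4] states that
$$\mathrm{Ent}_{K_y}(f^2)\le\mathrm{Ent}_{K_y}(\bar f^2)+2\|\bar f\|_2^2.$$
Jensen's inequality gives
$$\mathrm{Ent}_{K_y}(\bar f^2)\le2\|\bar f\|_2^2\log\frac{\|\bar f\|_4^2}{\|\bar f\|_2^2}\le2\|\bar f\|_4^2-2\|\bar f\|_2^2.$$
Hence $\mathrm{Ent}_{K_y}(f^2)\le2\|\bar f\|_4^2\le8\|f-f(y)\|_4^2$.

By Cauchy–Schwarz,

$$(f(x)-f(y))^2\le\int_0^1 f'(z)^2\,|x-y|\,\mathbf 1_{\{|x-y|\ge|z-y|\}}\,dz .$$

Minkowski's inequality in $L^2(K_y)$ and (6) then give

$$\|f-f(y)\|_4^2\le C\int_0^1 f'(z)^2\min\{a^{-1},\ a^{-3}|z-y|^{-2}\}\,dz.$$

Integrating over $y$, we obtain

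$$\int_0^1\mathrm{Ent}_{K_y}(f^2)\,dy\le Ca^{-2}\int_0^1 (f')^2.\tag{7}$$

Let $\mathbf K=K^{\otimes d}$. The functional $\mathrm{Ent}$ is subadditive for product measures. Applying (7) to $\sqrt p$ in each coordinate therefore gives

$$h(\mathbf Kp)-h(p)=\int\mathrm{Ent}_{\mathbf K_{\mathbf y}}(p)\,d\mathbf y\le Ca^{-2}I(p).$$

If $q\sim_mp$ then $\mathbf Kq=\mathbf Kp$, because $\mathbf K_{\mathbf y}$ has total degree at most $m$. By Jensen's inequality, $h(q)\le h(\mathbf Kq)=h(\mathbf Kp)$. The claim follows from $a\ge m/(5d)$. $\square$

### 6.3 Lower Bound for the Maximum Entropy Method

**Lemma 7.** *Let $\ell,a\ge1$ be integers and $\Psi=\binom{\ell+a}{\ell}+2$. There are Lipschitz functions $f_1,\dots,f_N:[0,1]^\ell\to[0,1]$ such that the sets $\{f_i>0\}$ are disjoint subsets of $\{x_1<1/2\}$ and*

$$\sum_i\int f_i^2\ge\frac1{32},\qquad\int f_i^2\le\frac{e^{-\ell}}{64\Psi},\qquad\|\nabla f_i\|^2\le C\,\frac{(\ell+a)^2}{\ell}.$$

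**Proof.** Equip $[0,1]^\ell$ with the Euclidean torus metric. Let $V$ be the volume of a ball of radius $R=c\,\ell^{3/2}/(\ell+a)$. We have $V\le(R\sqrt{2\pi e/\ell})^\ell$ and $\Psi\le2(e(\ell+a)/\ell)^\ell$. Hence $V\Psi\le2(12c)^\ell\le e^{-\ell}/64$ for small $c$.

A ball in the torus is isometric in measure to a Euclidean ball intersected with $[-\frac12,\frac12]^\ell$. By scaling, a ball of radius $R'=(1-\frac1{2\ell})R$ has volume at least $V/2$.

Choose $N=\lceil1/(2V)\rceil$ independent uniform centers $\xi_i$. Call a point good if it is within $R'$ of one center and at distance at least $R$ from all others. Each point is good with probability at least
$$N\cdot\frac V2\cdot\big(1-(N-1)V\big)\ge\frac18.$$
Fix centers for which the good points with $x_1\le1/4$ have volume at least $1/32$. Put

$$\varphi_i=\min\Big\{1,\frac{2\ell}{R}\big(R-\mathrm{dist}(\mathbf x,\xi_i)\big)_+\Big\},\qquad f_i=\min\{1,(2-4x_1)_+\}\,\Big(\varphi_i-\max_{j\ne i}\varphi_j\Big)_+.$$

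The positivity sets are disjoint and have volume at most $V$. At each good point with $x_1\le1/4$, some $f_i$ equals $1$. The Lipschitz constant of $f_i$ is at most $4\ell/R+4$. $\square$

**Lemma 8.** *There is an absolute constant $C_1\ge1$ with the following property. Let $\beta\ge8$, let $d_0\ge1$ be an integer, and put $\ell=\min\{d_0,\lfloor\beta/4\rfloor\}$ and $a=\lfloor\sqrt{\beta\ell}/2\rfloor$. Then $a\ge\Phi(d_0,\beta)/12$, and the following objects exist on $[0,1]^\ell$.*

*(a) For every real $n\in[0,\ell]$, densities $p_1\sim_aq_1$ vanishing for $x_1\ge1/2$, with*
$$p_1\le32e^{n+1},\qquad I(p_1)\le C_1\beta,\qquad h(q_1)-h(p_1)\ge n.$$

*(b) A Lipschitz function $z$, orthogonal to all polynomials of degree at most $a$, with*
$$|z|\le1/2,\qquad\|z\|_2\ge1/16,\qquad\|\nabla z\|^2\le C_1\beta.$$

**Proof.** We have $a\ge\ell\ge1$, so $(\ell+a)^2/\ell\le\beta$. Also $a\ge\sqrt{\beta\ell}/4$ and $\ell\ge\min\{d_0,\beta/8\}$, which gives the bound on $a$. Take the functions of Lemma 7.

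(a) Put $Z=\sum_i\int f_i^2$, $q_1=\sum_if_i^2/Z$ and $W=e^{n+1}$. Consider the polytope of all $w\in[0,W]^N$ such that $\sum_i(w_i-1)\gamma_i=0$ for each of the $\Psi$ choices

$$\gamma_i=\int f_i^2\,\mathbf x^\alpha\ \ (|\alpha|\le a),\qquad\gamma_i=\int\|\nabla f_i\|^2,\qquad\gamma_i=\int f_i^2\log f_i^2.$$

It contains $(1,\dots,1)$, so it has a vertex $w$. At most $\Psi$ coordinates of a vertex lie outside $\{0,W\}$.

The density $p_1=\sum_iw_if_i^2/Z$ satisfies $p_1\sim_aq_1$, $p_1\le32W$ and $I(p_1)=I(q_1)\le C_1\beta$. Let $\pi_i=\int f_i^2/Z\le e^{-\ell}/(2\Psi)$. Since $\sum_i\pi_iw_i=1$ and $w_i\log(W/w_i)\le W/e$,

$$h(q_1)-h(p_1)=\sum_i\pi_iw_i\log w_i=\log W-\sum_i\pi_iw_i\log\frac W{w_i}\ge n+1-\frac{e^{n-\ell}}2\ge n .$$

(b) Take a vertex of the polytope of all $w\in[-1,1]^N$ for which $z=\frac12\sum_iw_if_i$ is orthogonal to the polynomials of degree at most $a$. All but at most $\Psi$ coordinates equal $\pm1$. Hence $\int z^2\ge\frac14(\frac1{32}-\frac1{64})=\frac1{256}$. $\square$

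**Proof of Theorem 2.** Let $\kappa=nJ/\epsilon$.

*Upper bound.* If $n=d$, then $\Phi(d,\kappa)=d\sqrt{J/\epsilon}$ and Theorem 1(b) applies. Otherwise, $m\ge16\Phi(d,\kappa)$ implies $m+m^2/d\ge16\kappa$, which implies (2).

*Lower bound.* Apply Lemma 8(a) with $d_0=d$ and $\beta=\kappa/(4C_1)$. If $J$ exceeds a large constant, then $\beta\ge8n$ and so $\ell\ge n$. Regard $p_1,q_1$ as densities on $[0,1]^d$ that do not depend on the last $d-\ell$ coordinates.

The density $p_0=24(x_1-\frac12)_+^2$ vanishes for $x_1\le1/2$ and has $p_0\le6$ and $I(p_0)=48$. With $\theta=2\epsilon/n\le1$, put

$$p=(1-\theta)p_0+\theta p_1,\qquad q=(1-\theta)p_0+\theta q_1 .$$

Then $p\sim_aq$. The two components of each mixture live on disjoint sets, so

$$h(q)-h(p)\ge\theta n=2\epsilon,\qquad I(p)\le48+\theta C_1\beta=48+J/2\le J .$$

Moreover, $\theta p_1\le174\,\epsilon e^n/n$. For $n\ge174$ this is at most $e^H$, since $\epsilon e^n\le e^H$. For smaller $n$ it is at most an absolute constant, hence again at most $e^H$. Thus $p\in\mathcal S$ and $m_{\mathrm{ent}}(\epsilon)>a\ge c\,\Phi(d,\kappa)$. $\square$

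### 6.4 Hiding a Polynomial of Constant Degree

We use two classical facts.

- A polynomial $s$ of degree $\nu$ on the discrete cube satisfies $\|s\|_u\le(u-1)^{\nu/2}\|s\|_2$ for $u\ge2$ (hypercontractivity, [13, Chapter 9]).
- If a univariate polynomial of degree at most $D$ is bounded by $1$ on $[-1,1]$, its $A$-th coefficient is at most $C_AD^A$ in absolute value (Bernstein's inequality, see [6]).

For an integer $D$ and functions on a discrete cube, define

$$\|f\|_w^2=\sum_Te^{|T|/D^4}\hat f(T)^2,\qquad\|F\|_*=\inf\Big\{\sum_j\|f_j\|_w\|g_j\|_w\ \Big|\ F=\sum_jf_jg_j\Big\},$$

where the sums over $j$ are finite. Then $\|\cdot\|_*$ is a norm with $\|F\|_1\le\|F\|_*\le\|F\|_w$. If $F$ and $G$ depend on disjoint sets of variables, then $\|FG\|_*\le\|F\|_*\|G\|_*$, because $\|\cdot\|_w$ is multiplicative in that case.

**Lemma 9.** *For all integers $L\ge0$ and $A\ge1$ there are $\nu\ge1$ and $C$ such that the following holds for all large $D$. There are functions $s,v$ of $D^{12L}$ variables such that $s$ is homogeneous of degree $\nu$ and*

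$$\|s\|_2=1,\qquad\|v\|_*\le CD^{-A},\qquad\widehat{s+v}(T)=0\ \text{ for }|T|<D^L.$$

**Proof.** Constants may depend on $L$ and $A$, but not on $D$. For $L=0$ take $s=y_1$ and $v=0$.

To prove the statement for $(L+1,A)$, take $s,v,\nu$ for $(L,8A)$ and put $u=s+v$. Let $u_i=s_i+v_i$, for $1\le i\le M=D^{12}$, be copies on disjoint sets of variables. Write $E_j(u)$ and $E_j(s)$ for the $j$-th elementary symmetric polynomial of the $u_i$ and of the $s_i$.

*Step 1: products have bounded norm.* Let $|\theta|\le D^{-4}$ and $f=1+\theta s/2-\theta^2s^2/8$. Then

$$f^2=1+\theta s-\theta^3s^3/8+\theta^4s^4/64 .$$

The powers of $s$ that occur have bounded degree, and bounded $L^2$-norm by hypercontractivity. Hence $\|1+\theta s-f^2\|_*\le CD^{-12}$. Since $\mathrm Es=0$, also $\|f\|_2^2\le1+CD^{-12}$.

As $f$ has degree at most $2\nu$ and variance at most $C\theta^2$,

$$\|f\|_w^2\le\|f\|_2^2+\big(e^{2\nu/D^4}-1\big)\operatorname{Var}f\le1+CD^{-12}.$$

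Finally, $\|\theta v\|_*\le CD^{-4-8A}\le CD^{-12}$. So $\|1+\theta u\|_*\le1+CD^{-12}$, and therefore

$$\Big\|\prod_{i=1}^M(1+\theta u_i)\Big\|_*\le C\qquad(|\theta|\le D^{-4}).\tag{8}$$

*Step 2: removing the low orders.* Equip the polynomials of degree at most $D$ with the supremum norm on $[-D^{-4},D^{-4}]$. The functional that extracts the coefficient of $\theta^A$ has norm at most $CD^{5A}$. By Hahn–Banach, there is a signed measure $\sigma$ on this interval with total variation at most $CD^{5A}$ and $\int\theta^j\,d\sigma=\mathbf 1_{\{j=A\}}$ for $0\le j\le D$. Define

$$s'=\binom MA^{-1/2}E_A(s),\qquad u'=\binom MA^{-1/2}\Big(E_A(u)-\int\prod_{i=1}^M(1+\theta u_i)\,d\sigma(\theta)\Big).$$

The function $s'$ is homogeneous of degree $A\nu$ and $\|s'\|_2=1$. Since $\prod_i(1+\theta u_i)=\sum_j\theta^jE_j(u)$, the function $u'$ is a linear combination of the $E_j(u)$ with $j>D$. Its coefficients of degree below $D^{L+1}$ therefore vanish.

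*Step 3: the error.* Expanding the products and using $\|s\|_*\le C$ gives
$$\|E_A(u)-E_A(s)\|_*\le C\binom MAD^{-8A}.$$
We have $\binom MA^{1/2}\asymp D^{6A}$. Together with (8), $v'=u'-s'$ satisfies

$$\|v'\|_*\le CD^{6A-8A}+CD^{-6A+5A}\le CD^{-A}.\qquad\square$$

Lemma 9 reaches only the twelfth root of the number of variables. The weight in $\|\cdot\|_w$ allows us to remove almost all of the variables.

**Proof of Proposition 5.** Fix an integer $L>6/\delta$. For large $n$ put

$$D=\lfloor n^{1/(L+6)}\rfloor,\qquad N=D^{12L},\qquad m_0=D^L,\qquad t=D^{L+5}.$$

Then $m_0>n^{1-\delta}$ and $n\ge Dt$. Apply Lemma 9 with the exponent $A(L+6)+1$. It gives $s$ and $v=\sum_jf_jg_j$ on $N$ variables with
$$\sum_j\|f_j\|_w\|g_j\|_w\le\eta:=n^{-A}/2.$$

*Truncation.* Let $f^{\le t}$ be the part of $f$ of degree at most $t$. Then $\|f-f^{\le t}\|_2\le e^{-Dm_0/2}\|f\|_w$. So $v_1=\sum_jf_j^{\le t}g_j^{\le t}$ satisfies $\|v-v_1\|_1\le2\eta e^{-Dm_0/2}$.

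Let $v_2$ be the part of $v-v_1$ of degree below $m_0$. It has at most $N^{m_0}$ coefficients, each bounded by $\|v-v_1\|_1$. Hence $\|v_2\|_\infty\le\eta$ for large $D$. By construction, $s+v_1+v_2$ contains only monomials with $m_0\le|T|\le2t$.

*Substitution.* Let $K=52L$. Replace each of the $N$ variables by a product of $K$ variables drawn independently and uniformly from $y_1,\dots,y_n$.

Fix $T$ with $1\le|T|=j\le2t$. Given the past, each of its $Kj$ draws repeats an earlier one with probability at most $Kj/n\le2K/D$. So at least $Kj/4$ repeats occur with probability at most $2^{Kj}(2K/D)^{Kj/4}$. The sum over all such $T$ is at most

$$\sum_{j\ge1}\Big(D^{12L}\,2^K\,(2K/D)^{13L}\Big)^j<1$$

for large $D$. Fix a substitution for which none of these events occurs. Then, for every such $T$, at least $Kj/2\ge j$ variables are drawn exactly once. So each monomial with $1\le|T|\le2t$ becomes a monomial of degree at least $|T|$.

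It follows that the image of $s+v_1+v_2$ has no coefficient of degree below $m_0$. It also follows that the monomials of degree at most $t$ remain orthonormal. Thus the image of $s$ has mean zero, $L^2$-norm one and degree at most $K\deg s$. By Cauchy–Schwarz, the image of $v_1$ has $L^1$-norm at most $\sum_j\|f_j^{\le t}\|_2\|g_j^{\le t}\|_2\le\eta$. The image of $v_2$ is bounded by $\eta$. The images of $s$ and $v_1+v_2$ are the required functions. $\square$

### 6.5 Distant Densities with Equal Moments

Take $s,v,\nu$ from Proposition 5 with $A\ge2$ and $n$ large. In this subsection, constants other than $C_1$ may depend on $\delta$, $A$ and $r$.

Let $z$ be a Lipschitz function on $[0,1]^\ell$ that is orthogonal to the polynomials of degree at most $a\ge0$, with $|z|\le1/2$, $\|z\|_2\ge1/16$ and $\|\nabla z\|^2\le\beta_1$. Split $\mathbf x\in[0,1]^{n\ell}$ into $n$ blocks $\mathbf x_i$. For $F:\{-1,1\}^n\to\mathbb R$ define

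$$\tilde F(\mathbf x)=\mathrm E_y\Big[F(y)\prod_i\big(1+y_iz(\mathbf x_i)\big)\Big]=\sum_T\hat F(T)\prod_{i\in T}z(\mathbf x_i).$$

This map preserves positivity, constants and integrals, so it contracts every $L^u$-norm. It has the following properties.

1. Each factor $1+y_iz(\mathbf x_i)$ lies in $[\frac12,\frac32]$. Hence $\|\tilde F\|_\infty\le(3/2)^n\|F\|_1$. If $F\ge0$, each derivative of order $j$ with respect to the values $z(\mathbf x_i)$ is at most $2^j\tilde F$ in absolute value. In particular $\|\nabla\tilde F\|^2\le4n\beta_1\tilde F^2$.
2. $\int\|\nabla\tilde s\|^2\le\beta_1\sum_T|T|\hat s(T)^2\le\nu\beta_1$.
3. $\|\tilde s\|_2\ge16^{-\nu}$ and $\|\tilde s\|_4\le3^{\nu/2}$. By Hölder's inequality, $\|\tilde s\|_1\ge\|\tilde s\|_2^3/\|\tilde s\|_4^2\ge c$.
4. $\tilde s+\tilde v$ is orthogonal to all monomials of degree at most $(a+1)n^{1-\delta}$. Indeed, such a monomial has degree above $a$ in at most $n^{1-\delta}$ blocks. Every $T$ that occurs in $s+v$ contains some other block, and the integral over that block vanishes.

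Let $v_\pm$ be the positive and negative parts of $v$. Both have mean $\|v\|_1/2$. For $0<\tau\le9/10$ put $b=20\tau/\|\tilde s\|_1\le C\tau$ and

$$U_\pm=e^{\pm\operatorname{arsinh}(b\tilde s)}=\sqrt{1+b^2\tilde s^2}\pm b\tilde s,\qquad p_\pm=\frac{U_\pm+2b\,\widetilde{v_\pm}}Z .$$

The normalizing constant $Z=\int\sqrt{1+b^2\tilde s^2}+b\|v\|_1$ is the same for both signs. For large $n$ we have $\|v\|_1\le\|\tilde s\|_1/100$, so $1\le Z\le1+20.2\,\tau$.

Since $p_+-p_-=2b(\tilde s+\tilde v)/Z$, property 4 shows that $p_+$ and $p_-$ share all moments of order at most $(a+1)n^{1-\delta}$. On the other hand,

$$\int_{\{\tilde s>0\}}(p_+-p_-)\ge\frac{b(\|\tilde s\|_1-\|v\|_1)}Z\ge\frac{19.8\,\tau}{1+20.2\,\tau}>\tau.\tag{9}$$

**Proof of Theorem 3.** The upper bound follows from (1) and Theorem 2, because $\min\{d,H+\log(2/\tau^2)\}\le3n$.

For the lower bound take $A=2$. By property 1, $p_\pm\le1+4b(3/2)^n\le e^n\le e^H$ for large $n$.

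The functional $F\mapsto\int\|\nabla F\|^2/F$ is convex and positively homogeneous, hence subadditive. We have $\|\nabla U_\pm\|^2/U_\pm\le2b^2\|\nabla\tilde s\|^2$. Properties 1 and 2 and $\tau\ge1/n$ give

$$I(p_\pm)\le2b^2\nu\beta_1+4n\beta_1b\|v\|_1\le C_2\tau^2\beta_1,$$

where $C_2$ depends only on $\delta$.

Take $z$ from Lemma 8(b) with $d_0=\lfloor d/n\rfloor$ and $\beta=J/(C_1C_2\tau^2)$, which is at least $8$ if $C_\delta$ is large. Then $\beta_1=C_1\beta$ is admissible and $n\ell\le d$. Regarded as densities on $[0,1]^d$, both $p_\pm$ belong to $\mathcal S(d,H,J)$. By (9),

$$m_{\mathrm{TV}}(\tau)\ge an^{1-\delta}\ge\frac{n^{1-\delta}}{12}\,\Phi(\lfloor d/n\rfloor,\beta)\ge c\,n^{-\delta}\,\Phi(d,nJ/\tau^2).\qquad\square$$

**Proof of Theorem 4.** Take $n=d$, $\ell=1$, $z(x)=x-\frac12$, $a=0$, $\tau=9/10$ and $A=r^2+1$. Put $p=p_-$, $q=p_+$ and $S=\tilde s$. The densities are positive and smooth, and claims 2 and 3 were shown above.

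For claim 1 consider
$$Q(F)=\sum_{j=1}^r\int\Big(\frac{\|\nabla^jF\|}F\Big)^{2r}F,$$
which is again positively homogeneous and subadditive. By the chain rule,
$$\|\nabla^j\log F\|\le C\Big(1+\sum_{i\le r}\frac{\|\nabla^iF\|}F\Big)^j\qquad(j\le r).$$
It therefore suffices to bound $Q(\widetilde{v_\pm})$ and $Q(U_\pm)$.

Property 1 gives $\|\nabla^j\widetilde{v_\pm}\|\le(4d)^{j/2}\widetilde{v_\pm}$. Hence $Q(\widetilde{v_\pm})\le r(4d)^{r^2}d^{-A}\le C$.

All derivatives of $\operatorname{arsinh}$ of positive order are bounded, so

$$\frac{\|\nabla^jU_\pm\|}{U_\pm}\le C\Big(1+\sum_{i\le r}\|\nabla^i\tilde s\|\Big)^j,\qquad U_\pm\le1+2b|\tilde s|.$$

The entries of $\nabla^i\tilde s$ are the images under $F\mapsto\tilde F$ of the $i$-th derivatives of the multilinear polynomial $s$. These derivatives have degree at most $\nu$, and their squared $L^2$-norms sum to at most $\nu^i$. Minkowski's inequality and hypercontractivity give, for every $u\ge2$,
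$$\big\|\,\|\nabla^i\tilde s\|\,\big\|_u^2\le(u-1)^\nu\nu^i.$$
The same bound with $i=0$ holds for $\tilde s$. Hölder's inequality now yields $Q(U_\pm)\le C$. $\square$

## 7 Discussion

For densities of bounded Fisher information, the entropy assumption of moment-based domain adaptation follows from an explicit moment order, and this order is optimal up to absolute constants. In high dimension it equals $(H+\log(1/\epsilon))J/\epsilon$. At constant accuracy, the maximum entropy method is nearly optimal among all methods that use the same moments.

The bound on the log-density in [17] is thus essential. Without an upper bound on the density, smooth source and target densities can agree in $\exp(d^{1-\delta})$ moments and still require opposite classifiers. This supports regularizers that limit the peaks of the latent density in addition to aligning its moments.

Two questions remain open. Theorem 3 leaves a factor $n^\delta$ between its bounds and covers only $\tau\ge1/n$. Also, we have not determined the sharp order for classes that combine a bound on the density with derivatives of higher order.
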